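# How Fast a Changing Leader Can Spread a Constant Reference: The Role of Junctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the online leader selection scheme of Franchi and Robuffo Giordano, each new leader resets its estimate of the reference velocity, while the other agents average their estimates with gain $k_u$. We ask for the best asymptotic decay rate of the estimation error per selection period $T$. The graph is fixed and connected, with $N$ agents, the reference is constant, and $\theta=k_uT\le1$. On a line the error can be removed in finite time. On a ring the best rate is bounded above and below independently of $N$. Every other graph has *junctions*, i.e., agents of degree at least three. Let $H=\sum_v(1+\delta_v)^{-1}$, where $\delta_v$ is the distance from agent $v$ to the nearest junction. For $\theta\le N^{-3}$ we prove that the best rate is $\log(1/\theta)/H$, up to absolute constant factors. For fixed $\theta$ and large $N$, it has order $1/(\theta\log^2N)$ on uniform subdivisions of any fixed graph with a junction, and on a ring with one added link between opposite agents. These orders are attained by periodic schedules that pass the leadership only between neighbors.

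## I. Introduction

A group in which only one member knows where to go must spread that knowledge through local interactions. In leader-follower consensus with a constant leader $l$, the speed of this process is set by the smallest eigenvalue $\lambda_{2,l}$ of the Laplacian grounded at $l$. Leader selection for fast convergence has been studied through supermodular optimization [2] and, on lines and rings, through exact algorithms [3]. However, on graphs of bounded degree every single constant leader has $\lambda_{2,l}=O(1/N)$, see, e.g., [4].

Franchi and Robuffo Giordano [1] let the leader change every $T$ seconds. Each new leader resets its estimate to the true reference, and its predecessor resumes averaging. They bound the error over one period through $\lambda_{2,l}$ and select the leader that minimizes this bound. They remark that the resets make a short period desirable. They also observe in simulations that selecting among neighbors works almost as well as selecting among all the agents. This raises the question addressed here: *what is the best rate that the resets can produce over many periods, and which feature of the graph determines it?*

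The estimation error behaves as the surviving mass of a random walk with a moving trap, so the closest earlier works concern pursuit. Expected capture times of an invisible random walker are estimated for several graph families in [5]. A randomized hunter that catches any invisible evader in expected time $O(N\log N)$ is given in [6]. Oscillating and diffusing traps on an interval are analyzed in [7]. Targets that move so as to delay the encounter are considered in [8].

These works study expected times, whereas we optimize the exponential tail, which can be far smaller than the mean suggests. To our knowledge its optimal order has not been determined before.

Our first contribution covers every connected graph with a junction. When $\theta=k_uT\le N^{-3}$, we determine the best rate up to absolute constants in terms of the harmonic sum $H$. In this regime, restricting the handover to neighbors costs only a constant factor. Our second contribution is a sharp bound at fixed $\theta\le1$ for graphs in which three long chains of agents meet. It shows that more links can be very harmful. Closing a line into a ring turns finite-time convergence into a constant rate, and one further link, between opposite agents, lowers the rate to order $1/\log^2N$.

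Several tools are classical. Sweeping a line is the basic move of graph searching [9]. Lemma 1 uses the exponential weights of Davies [10], and Proposition 5 uses Nash's logarithmic average [11]. Counting the moves of an evader that knows the future is related to the amortized offline cost of server problems [12].

Section II introduces the model and the basic estimates. Section III treats general graphs, and Section IV proves the bound at fixed period. Sections V and VI contain examples and conclusions.

## II. Modeling Of The Reference Propagation Under A Changing Leader

Let $\mathcal G$ be a fixed, connected, undirected graph on $N\ge3$ agents, with maximum degree $\Delta$ and Laplacian $L$. The matrix $M_l$ obtained from $L$ by deleting row and column $l$ is positive definite [1]. *Step* $k$ is the time interval $[kT,(k+1)T)$, and $l_k$ is its leader. For a constant reference $u_r$, the estimator of [1] during step $k$ is

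$$
\dot{\hat u}_i=-k_u\sum_{j\in\mathcal N_i}(\hat u_i-\hat u_j)\quad(i\ne l_k),\qquad \hat u_{l_k}=u_r ,
$$

where $\mathcal N_i$ is the set of neighbors of $i$. We assume $0<\theta=k_uT\le1$ throughout. The simulations in [1] use $\theta=1/8$.

Let $f_k\in\mathbb R^N$ collect one coordinate of the errors $\hat u_i-u_r$ just before the reset at time $kT$. Then

$$
f_{k+1}=K_{l_k}f_k ,
$$

where $K_l$ is $e^{-\theta M_l}$ with a zero row and column inserted at $l$. For an interval of steps $I=[k_0,k_1)$ put $K_I=K_{l_{k_1-1}}\cdots K_{l_{k_0}}$. The *rate* of the schedule $(l_k)$ is

$$
\liminf_{n\to\infty}\,-\frac1n\log\|K_{[0,n)}\| ,
$$

in the Euclidean operator norm. Let $\rho_{\rm glob}$ be its supremum over all schedules. Let $\rho_{\rm loc}$ be its supremum over *local* schedules, in which consecutive leaders are equal or adjacent. A constant leader has rate $\theta\lambda_{2,l}$.

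**Remark 1.** Since $K_I$ is entrywise nonnegative, $\|K_I\|\le\|K_I\mathbf 1\|\le\sqrt N\|K_I\|$. The rate is therefore that of the response to a step in the reference, $f_0=\mathbf 1$. Any state-dependent selection rule produces some schedule from this initial error, so our upper bounds also apply to such rules.

Consider the continuous-time random walk that crosses each incident edge at rate one. The entry $(K_l)_{vu}$ is the probability that it goes from $u$ to $v$ in time $\theta$ without visiting $l$. We define the *cost*

$$
c_I(u,v)=-\log (K_I)_{vu}.
$$

Costs are subadditive under concatenation of intervals, and $-\log\|K_I\|\le c_I(u,v)$.

**Property 1.** *If $u$ and $v$ are at distance at most $D\in\{0,1,2,\dots\}$ in $\mathcal G-l_k$, then $c_{\{k\}}(u,v)\le\theta\Delta+D\log(D/\theta)$, with $0\log0=0$.*

*Proof.* The bound is nondecreasing in $D$, so let $D$ be the distance. Write $e^{-\theta M_l}=e^{-\theta\Delta}e^{\theta(\Delta\,\mathrm{Id}-M_l)}$. The matrix $\Delta\,\mathrm{Id}-M_l$ dominates entrywise the adjacency matrix of $\mathcal G-l$. Hence $(K_{l_k})_{vu}\ge e^{-\theta\Delta}\theta^D/D!$. ∎

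A *route* is a sequence of agents $(z_k)$ such that $z_k$ and $z_{k+1}$ are connected in $\mathcal G-l_k$. It describes an evader that knows the schedule and cannot cross the leader. Upper bounds on the rate will come from cheap routes, which a junction provides as follows.

Take three paths that start at an agent $b$ and are otherwise disjoint. Call one of them $S$, and call the far ends of the other two the *refuges*. Fix a set $Y\subseteq S\setminus\{b\}$ and a *home* $v\in Y$. An *attack* is a maximal run of steps with leader in $S$ during which the leader visits $Y$.

**Property 2.** *For every finite or infinite schedule there is a route that stays at home, apart from the following moves along the three paths:*

1. *in the step before an attack, it goes to a refuge;*
2. *during the attack, it changes refuge at most once;*
3. *in the step after the attack, it returns home, and leaves again in the same step if another attack follows.*

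*If an attack begins at step $0$, the route starts at a refuge.*

*Proof.* Just before and just after an attack the leader is outside $S$. It is thus different from $b$ and lies on at most one of the two refuge paths. In move 1, use a free one. In move 2, use a step with leader in $Y$, when both refuge paths are free, to reach the refuge needed for move 3. Outside the attacks the leader is never at $v$. ∎

Lower bounds on the rate will come from a height function that can be changed only at the leader.

**Lemma 1.** *Consider a schedule of period $\tau$ and real functions $h_0,\dots,h_\tau$ on the agents. Suppose that, for $0\le k<\tau$,*

1. *$|h_k(u)-h_k(v)|\le1$ on every edge $uv$ of $\mathcal G-l_k$;*
2. *$h_{k+1}(v)=h_k(v)$ for all $v\neq l_k$.*

*If $h_\tau=h_0+s\tau$ with $s>0$, then the rate is at least $\frac s2\operatorname{arsinh}\frac{s}{\theta\Delta}$.*

*Proof.* Let $W_k=\operatorname{diag}(e^{\beta h_k})$ with $\beta>0$. Row $l_k$ of $K_{l_k}$ is zero, so $W_{k+1}K_{l_k}W_k^{-1}=W_kK_{l_k}W_k^{-1}$. On the coordinates other than $l_k$, this matrix is $\exp(-\theta W_kM_{l_k}W_k^{-1})$.

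The symmetric part of $W_kM_{l_k}W_k^{-1}$ is $M_{l_k}-E$, where $E_{uv}=\cosh(\beta(h_k(u)-h_k(v)))-1$ on the edges of $\mathcal G-l_k$, and $E_{uv}=0$ otherwise. Since $M_{l_k}\succ0$ and $\|E\|\le\Delta(\cosh\beta-1)$,

$$
\|W_{k+1}K_{l_k}W_k^{-1}\|\le e^{\theta\Delta(\cosh\beta-1)}.
$$

Multiplying over a period and using $W_\tau=e^{\beta s\tau}W_0$ shows that the rate is at least $\beta s-\theta\Delta(\cosh\beta-1)$. Choose $\sinh\beta=s/(\theta\Delta)$. The subtracted term is then $s\tanh(\beta/2)\le\beta s/2$. ∎

We can now settle the connected graphs without junctions.

**Proposition 1.** *On a line, a local schedule removes the error in $N$ steps. On a ring,*

$$
\tfrac12\operatorname{arsinh}\tfrac1{2\theta}\le\rho_{\rm loc}\le\rho_{\rm glob}\le2\theta+\log\tfrac1\theta .
$$

*Proof.* On a line, move the leader from one end to the other. It always separates the agents already reset from the others, so their errors remain zero.

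On a ring, take $l_k=k\bmod N$ and $h_k(j\bmod N)=j$ for $k\le j<k+N$. Lemma 1 applies with $s=1$. For the upper bound, let a route stay still unless its position is the next leader. In that case it moves to a neighbor other than the current leader. Apply Property 1 with $D=1$. ∎

## III. Effects Of The Junctions On The Best Achievable Rate

From now on $\mathcal G$ has a junction. Let $\delta_v$ be the distance from $v$ to the nearest junction, and

$$
H=\sum_v\frac1{1+\delta_v}.
$$

Along a chain of agents of degree two, the leader can carry a large jump of the height and raise each agent by a large amount. It cannot carry such a jump through a junction. We therefore raise an agent at distance about $2^j$ from the junctions by up to $2^j$ at a time, and do so with frequency proportional to $2^{-j}$.

For $j\ge0$ define

$$
\psi_j(v)=\min\{1,\max\{0,\,2-2^{-j}\delta_v\}\},\qquad U_j=\{v:\delta_v<2^{j+1}\}.
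$$

Thus $U_j$ is the support of $\psi_j$. A *$j$-cell* is a connected component of the subgraph induced by $U_j$. For $j\ge1$ let $g_j=2^j(\psi_j-\psi_{j-1})$. Explicitly,

$$
g_j(v)=\begin{cases}2\delta_v-2^j,&2^{j-1}\le\delta_v\le2^j,\\ 2^{j+1}-\delta_v,&2^j\le\delta_v\le2^{j+1},\\0,&\text{otherwise.}\end{cases}
$$

The support of $g_j$ contains no junction. Since $\mathcal G$ is connected and is not a ring, the components of this support are paths.

The following procedure generates a closed walk of the leader and updates a height $h$. The height serves only for the analysis.

> **Algorithm 1:** Raise$(j,Q)$, for a $j$-cell $Q$ containing the leader.
>
> Make a closed depth-first tour of a spanning tree of $Q$. During the tour:
>
> 1. If $j=0$, add $1$ to $h(v)$ on first reaching each agent $v$.
> 2. If $j\ge1$, on first reaching each $(j-1)$-cell $Q'\subseteq Q$, call Raise$(j-1,Q')$ twice.
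> 3. If $j\ge1$, fix one end of each component of the support of $g_j$ in $Q$. On first reaching it, walk to the other end and back. Add $g_j(v)$ to $h(v)$ at each agent $v$ on the way out.

**Proposition 2.** *On every connected graph with a junction, a periodic local schedule has rate at least*

$$
\frac1{64H}\operatorname{arsinh}\frac1{32\,\theta\Delta H}.
$$

*Proof.* By induction on $j$, a completed call Raise$(j,Q)$ adds $2^j\psi_j\mathbf 1_Q$ to $h$. Choose $j_*$ with $2^{j_*}\ge N$. The whole graph is then one $j_*$-cell and $\psi_{j_*}\equiv1$. As one period, take a call on this cell starting from $h=0$. It ends with $h\equiv2^{j_*}$.

A call on $Q$ uses at most $4|Q|$ handovers apart from its subcalls, and each $j$-cell is called $2^{j_*-j}$ times. The period therefore satisfies

$$
\tau\le4\cdot2^{j_*}\sum_v\ \sum_{j\ge0:\,2^{j+1}\ge1+\delta_v}2^{-j}\le16\cdot2^{j_*}H .
$$

We claim that, whenever the leader arrives at an agent, $h$ varies by at most $2$ along every edge $uv$ not containing the leader. At most one call of each level is running. The height is the sum of two kinds of terms:

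- the functions $2^j\psi_j\mathbf 1_Q$ from completed direct subcalls of running calls;
- the additions made by each running call itself, in line 1 or 3.

Along $uv$, a term of the first kind varies as $2^j\psi_j$ does, or not at all. The additions of a running call of level $j\ge1$ vary as $g_j$ does, or not at all. Indeed, the only edge between the raised and the unraised part of a path contains the leader.

If $\delta_u=\delta_v$, or if both are at most $1$, only a running call of level $0$ can contribute. The variation is then at most $1$. Otherwise we may assume $\delta_v=\delta_u+1$ and $2^j\le\delta_u<2^{j+1}$. Two sources can contribute to $h(v)-h(u)$. The first consists of at most two calls, completed or running, on the $j$-cell of $u$, each contributing $0$ or $-1$. The second is the running call of level $j+1$, whose own additions contribute $0$ or $2$. This proves the claim.

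Let $h_k$ be half the height on arrival at $l_k$. Lemma 1 applies with $s=2^{j_*-1}/\tau\ge1/(32H)$. ∎

The same sum limits every schedule.

**Proposition 3.** *On every connected graph with a junction,*

$$
\rho_{\rm glob}\le\theta\Delta+\frac7H\log\frac N\theta .
$$

*Proof.* Let $d_v$ be the distance from $v$ to the nearest junction other than $v$, with $d_v=\infty$ if there is none. We first show that

$$
\sum_v\frac7{2d_v+4}\ge H. \tag{1}
$$

An agent with $\delta_v\ge2$, or a junction adjacent to another junction, contributes at least as much on the left as on the right. An agent with $\delta_v=1$ has a surplus $7/6-1/2=2/3$, and can give $1/3$ to each of its at most two neighbors. Every remaining junction has at least three such neighbors, so it receives at least $1$. This proves (1).

Truncate a schedule to its first $n$ steps, and let $n_v$ count the steps led by $v$. By (1), some $v$ with $d_v<\infty$ satisfies $n_v(2d_v+4)\le7n/H$.

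Let $S$ be a path of length $d_v$ from $v$ to a junction $b\ne v$. Being a shortest path, it contains only one neighbor of $b$. Apply Property 2 with $Y=\{v\}$ and two other neighbors of $b$ as refuges. There are at most $n_v$ attacks, and each adds at most $2d_v+4$ to the length of the route. Distances in $\mathcal G-l_k$, when finite, are less than $N$. Property 1 thus bounds the total cost by $n\theta\Delta+(7n/H)\log(N/\theta)$. ∎

The two propositions give the first main result.

**Corollary 1.** *There is an absolute constant $c>0$ such that, for every connected graph with a junction and every $\theta\le N^{-3}$,*

$$
c\,\frac{\log(1/\theta)}H\le\rho_{\rm loc}\le\rho_{\rm glob}\le10\,\frac{\log(1/\theta)}H .
$$

*Proof.* We have $\Delta H\le N^2\le\theta^{-2/3}$. By concavity, $\operatorname{arsinh}(\theta^{-1/3}/32)\ge\frac1{96}\log(1/\theta)$, so Proposition 2 gives the lower bound. For the upper bound use Proposition 3 with $\theta\Delta\le1/H$, $\log(N/\theta)\le\frac43\log(1/\theta)$ and $\log(1/\theta)\ge3$. ∎

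**Remark 2.** These rates are asymptotic. Starting from $f_0=\mathbf 1$, one step removes at most $1+\theta\Delta$ from the sum of the errors. On graphs of bounded degree, every schedule therefore has a transient of at least order $N$ steps.

## IV. A Sharp Bound For A Fixed Selection Period

For fixed $\theta$ and $\Delta$ and large $H$, Proposition 2 gives a rate of order $1/(\theta H^2)$. We now prove the upper bound that matches it on graphs made of a few long chains.

Assume that $\mathcal G$ contains three paths $P_1,P_2,P_3$, of $m$ edges each, that start at an agent $b$ and are otherwise disjoint. Number the agents of each path by their *position* $0,\dots,m$. Assume that those in positions $2,\dots,m-1$ have degree two in $\mathcal G$. Put

$$
J=\lceil\log m\rceil,\qquad q=J^3,\qquad w=J^4 .
$$

Throughout the section $m$ exceeds a threshold depending only on $\theta$ and $\Delta$. The symbol $o(1)$ refers to $m\to\infty$, uniformly in the schedule and in all other variables. A *block* is an interval of $q$ steps.

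**Lemma 2.** *Let $u$ and $v$ lie on the same $P_i$, $D\le q$ positions apart, with the position of $u$ in $[w+2,m-w-1]$. Suppose that no agent of $P_i$ within $w$ positions of $u$ leads during the block $I$. Then*

$$
c_I(u,v)\le\frac{D^2}{\theta q}+2\log q .
$$

*Proof.* Let $p$ be the Poisson distribution of mean $\theta q$, and let $j=\lfloor\theta q\rfloor$. With probability $p(j+D)p(j)$, the walk makes $j+D$ jumps in the direction of $v$ and $j$ in the opposite direction. It then ends at $v$ and stays within $2q\le w$ positions of $u$. By Stirling's formula $p(j)\ge1/q$. Moreover

$$
\frac{p(j+D)}{p(j)}=\prod_{i=1}^D\frac{\theta q}{j+i}\ge e^{-D^2/(\theta q)}.\qquad∎
$$

Fix a schedule. Let $(z_k)$ be the route of Property 2 with $S=P_1$ and $Y=P_1\setminus\{b\}$, and with the home and the refuges at position $2w$ of the three paths. A step is *open* if its leader is outside $P_1$. During an open step $k$, both $z_k$ and $z_{k+1}$ are within distance $4w$ of the home in $\mathcal G-l_k$.

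For $I=[k_0,k_1)$ define the *excess cost*

$$
c(I)=c_I(z_{k_0},z_{k_1})-|I|/J^2 .
$$

It is subadditive under concatenation.

**Lemma 3.** *If $I$ has at most $n$ open steps, then $c(I)\le J^9(n+1)$.*

*Proof.* Cut $I$ into blocks and a shorter remainder. Consider a block with no open step and no change of refuge. Either the route rests at a refuge while the leader is on $P_1$, or it rests at home while the leader is $b$. By Lemma 2 the block costs at most $2\log q\le q/J^2$.

There are at most $n+1$ changes of refuge in $I$, hence at most $2n+2$ other pieces. The route covers at most $8w$ edges per step. By Property 1, each such piece costs at most $qJ^5=J^8$. ∎

The main estimate improves this route by induction. Either the leader spends many steps far out on $P_1$, and these steps are almost free for the evader, or the evader can make a slow excursion along $P_1$ without being disturbed.

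**Proposition 4.** *There is an absolute constant $C$ such that, if $\mathcal G$ contains three paths as above and $m\ge m_0(\theta,\Delta)$, then*

$$
\rho_{\rm glob}\le\frac C{\theta\log^2m}.
$$

*Proof.* Let $A\ge1$ be an absolute constant, to be fixed in Step 3, and let $B=34A^3/\theta$. For $x\ge0$ define the increasing functions

$$
\Lambda(x)=\log(x+e^{12}),\qquad\chi(x)=\frac{Ax}{\Lambda(x)},\qquad F(x)=\frac{BJ^{10}x}{\Lambda(x)^{12}} .
$$

A step is *$x$-high* if its leader is on $P_1$ at a position greater than $\chi(x)$, and *$x$-low* otherwise. Open steps are $x$-low for every $x$, and an $x$-low step is $x'$-low for $x'\ge x$. We prove the following by induction on the integer $n\in[1,m]$:

$$
\text{if } I \text{ has at most } n \text{ steps that are } n\text{-low, then } c(I)\le F(n). \tag{2}
$$

For $n=m$, this gives $c(I)\le F(m)\le2Bm/J^2$ for every interval of $m$ steps. The rate is then at most $(1+2B)/J^2$, which proves the proposition.

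For $n\le J^{20}$ we have $F(n)\ge2J^9n$, and (2) follows from Lemma 3. Now let $J^{20}<n\le m$. Write $\Lambda=\Lambda(n)$, say "low" and "high" for $n$-low and $n$-high, and put $r_*=A^3n/\Lambda^3$. Then

$$
20\log J\le\Lambda\le J+1,\qquad F(n)\ge\frac{Bn}{2\Lambda^2}\ge\frac n{J^2},\qquad J^{16}\le r_*=o(n). \tag{3}
$$

*Step 1: trimming.* If $I$ has no open step, Lemma 3 suffices. Otherwise let $I'=[k_0,k_1)$ run from its first to its last open step, both included. Lemma 3, applied to the two removed pieces, gives

$$
c(I)\le c(I')+2J^9. \tag{4}
$$

If $I'$ has at most $3n/4$ low steps, induction gives $c(I')\le F(3n/4)\le0.8F(n)$, and (2) follows. We may thus assume that it has more.

*Step 2: splitting.* For an integer $r\in[r_*,\lceil n/2\rceil]$, take the shortest prefix of $I'$ containing $r$ low steps. Let $\nu$ be the number of these that are $r$-high. The first step is open, so $\nu<r$. Induction applied to the prefix and to the rest of $I'$ gives

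$$
c(I')\le F(r-\nu)+F(n-r).
$$

Put $\eta=3(n/r)^{1/6}/\Lambda\le3\Lambda^{-1/2}=o(1)$. We have

$$
\Lambda-\Lambda(r/2)\le\log\frac{2n}r\le\eta\Lambda,\qquad \Lambda-\Lambda(n-r)\le\frac r{n-r}.
$$

Suppose that $\nu\ge20\eta r$. Since $(1-x)^{-12}\le1+13x$ for small $x\ge0$,

$$
\begin{aligned}
F(r-\nu)&\le(1-20\eta)(1+13\eta)\,r\,\frac{F(n)}n\le(r-7\eta r)\frac{F(n)}n,\\
F(n-r)&\le\Big(n-r+\frac{13r}\Lambda\Big)\frac{F(n)}n\le(n-r+5\eta r)\frac{F(n)}n .
\end{aligned}
$$

By (3), the sum is at most $F(n)-2\eta r/J^2\le F(n)-2J^9$, and (4) gives (2). The same argument applies to suffixes. We may therefore assume that all these prefixes and suffixes satisfy

$$
\nu<60\,r^{5/6}n^{1/6}/\Lambda. \tag{5}
$$

*Step 3: choosing an excursion.* The *depth* of a low step of $I'$ is the smaller of its two ranks among the low steps of $I'$, counted from either end. It lies between $1$ and $\lceil n/2\rceil$. Define

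$$
\xi(r)=r_*^{1/3}(r+r_*)^{2/3}=\chi(n)\Big(\frac{r+r_*}n\Big)^{2/3}.
$$

For $\alpha\in[1.4,1.5]$ and $0\le r\le\lceil n/2\rceil$,

$$
0<\alpha\xi'(r)\le1,\qquad r_*\le\alpha\xi(r)\le0.95\,\chi(n)\le m/2. \tag{6}
$$

For $R\le2w$, let $Z_R$ count the low steps of $I'$ whose leader is on $P_1$ at a position within $R$ of $\alpha\xi(r)$, where $r$ is the depth of the step. Choose $\alpha$ uniformly at random in $[1.4,1.5]$.

To estimate $\mathbb EZ_R$, put $r_i=\lceil2^{-i}n\rceil$ for $i\ge1$, and let $i_*$ be the last index with $r_i\ge r_*$. For $i<i_*$, group $i$ consists of the low steps with depth in $(r_{i+1},r_i]$. Group $i_*$ consists of those with depth at most $r_{i_*}$. In group $i$ we have $r+r_*\ge2^{-i-1}n$, whence

$$
\xi(r)\ge2^{-2(i+1)/3}\chi(n),\qquad 1.4\,\xi(r)\ge1.1\cdot2^{-i}\chi(n).
$$

On the other hand, $\chi(r_i)=(1+o(1))2^{-i}\chi(n)$ and $2^{-i}\chi(n)\ge J^{14}$, while $R\le2J^4$. So only the $r_i$-high steps of group $i$ can be counted in $Z_R$.

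By (5) there are at most $120\,r_i^{5/6}n^{1/6}/\Lambda$ such steps. Each is counted with probability at most $20R/\xi(r)$. Since $\chi(n)=An/\Lambda$, group $i$ contributes at most an absolute constant times $2^{-i/6}R/A$. Summing over $i$ gives $\mathbb EZ_R\le C_1R/A$, where $C_1\ge1$ is absolute and does not depend on $A$.

Fix $A=8C_1$. Then $\mathbb EZ_2\le1/4$ and $\mathbb EZ_{2w}\le w/4$. By Markov's inequality, some $\alpha$ satisfies

$$
Z_2=0,\qquad Z_{2w}\le w .
$$

Let $\sigma_k$ be the smaller of the numbers of low steps in $[k_0,k)$ and in $[k,k_1)$. Keep the endpoints $z_{k_0}$ and $z_{k_1}$. For $k_0<k<k_1$, replace $z_k$ by the agent of $P_1$ at position $\lfloor\alpha\xi(\sigma_k)\rfloor$. The new sequence is a route:

- The first and last steps are open, so all of $P_1$ can be reached through the home. Each of these two moves has length at most $4w+1.5\,\xi(1)\le2r_*$.
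- In a high step the position does not change. By (6), it is more than $2w$ positions away from the leader.
- In any other step, of depth $r$, both $\sigma_k$ and $\sigma_{k+1}$ belong to $\{r-1,r\}$. The two positions differ by at most one and lie within $2$ of $\alpha\xi(r)$. Since $Z_2=0$, neither is the leader's.

*Step 4: the cost of the excursion.* By Property 1 and $\log(2r_*/\theta)\le\Lambda$, the first and last steps together cost at most $2\theta\Delta+4A^3n/\Lambda^2$.

Cut the other steps of $I'$ into blocks and a remainder. The remainder and the blocks containing a step counted in $Z_{2w}$ form at most $w+1$ pieces. By Property 1 with $D=1$, their total cost is at most $2J^8$.

Lemma 2 applies to every other block, because the route moves at most $q\le w-2$ positions during it. The displacement is at most $1+\alpha\sum_k|\xi(\sigma_{k+1})-\xi(\sigma_k)|$, with the sum taken over the block. By the Cauchy–Schwarz inequality, the block costs at most

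$$
2\log q+\frac2{\theta q}+\frac{2\alpha^2}\theta\sum_k\big(\xi(\sigma_{k+1})-\xi(\sigma_k)\big)^2 .
$$

The first two terms add up to at most $q/J^2$. Over all of $I'$, the sequence $\sigma_k$ rises and then falls by unit increments, so

$$
\sum_k\big(\xi(\sigma_{k+1})-\xi(\sigma_k)\big)^2\le2\int_0^{n/2}\xi'(r)^2\,dr\le\frac83\,\frac{A^2n}{\Lambda^2}.
$$

Collecting the terms and using (3) and (4),

$$
c(I)\le2J^9+2J^8+2\theta\Delta+\frac{4A^3n}{\Lambda^2}+\frac{12A^2n}{\theta\Lambda^2}\le\frac{17A^3n}{\theta\Lambda^2}\le F(n).
$$

This completes the induction. ∎

## V. Examples

Propositions 2 and 4 together give the second main result.

**Corollary 2.** *Consider either of the following families:*

1. *the graphs obtained from a fixed connected graph with a junction by replacing every edge with a path of $m$ edges;*
2. *the rings with $N$ even and one added link between two opposite agents.*

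*There are constants $c,C>0$, depending only on the family, such that for each $\theta\in(0,1]$ and all $N$ large enough in terms of $\theta$ and the family,*

$$
\frac c{\theta\log^2N}\le\rho_{\rm loc}\le\rho_{\rm glob}\le\frac C{\theta\log^2N}.
$$

*Proof.* The number of agents at any given distance from the junctions is at most the sum of the degrees of the junctions. This sum is constant in each family, so $H=O(\log N)$. The bound of Proposition 2 decreases with $H$, and $\operatorname{arsinh}x\ge x/2$ on $[0,1]$. This gives the lower bound.

For the upper bound apply Proposition 4. In the first family, take three subdivided edges at a junction. In the second, take three paths of $\lfloor N/5\rfloor$ edges from one end of the added link. Two of them follow the ring, and the third first crosses the link. ∎

On lines, on rings and on the graphs of Corollary 2, every constant leader has rate $O(\theta/N^2)$. This follows by testing $M_l$ on a tent function supported on a long chain that avoids $l$. With a changing leader the three cases separate, into finite-time convergence, a constant rate, and a rate of order $1/\log^2N$. In the last case the rate per second has order $1/(k_uT^2\log^2N)$, which is *inversely* proportional to the consensus gain. Averaging is what carries the error back to agents that have already been reset.

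**Remark 3.** Proposition 4 fails if one of the three branches is a single agent. Attach such an agent to the middle of a line. Sweep from one end to the junction, wait there for $n$ steps, sweep on to the other end, and return. Only the error of the attached agent survives the sweep, and it has been multiplied by $e^{-\theta n}$. Repeating this with large $n$ gives $\rho_{\rm loc}\ge\theta$, whatever the length of the line.

At the opposite extreme are graphs, such as grids, with junctions everywhere. There $H$ has order $N$, and at fixed $\theta$ the best unrestricted rate has order $1/H$ instead of $1/H^2$.

**Proposition 5.** *If every agent has a junction other than itself within distance $d$, then*

$$
\frac1{2N}\le\rho_{\rm glob}\le\frac{C(\theta,\Delta,d)}N .
$$

*Proof.* Start from $f_0=\mathbf 1$. The lower bound is the usual greedy estimate: selecting the agent with the largest error gives $\|f_{k+1}\|^2\le(1-1/N)\|f_k\|^2$.

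For the upper bound, fix a schedule. For each $v$ let $(z_k^v)$ be the route with home $v$ constructed as in Proposition 3. Put $\Phi_k=\sum_v\log f_k(z^v_k)$, which is finite by Property 1. Let $X_k$ be the set of agents within distance $d$ of $l_{k-1}$, $l_k$ or $l_{k+1}$, so that $|X_k|\le3\Delta^{d+1}$.

For $v\in X_k$, the corresponding term of $\Phi_k$ drops by at most a constant in step $k$, by Property 1 with $D=2d+2$. For $v\notin X_k$ we have $z_k^v=z^v_{k+1}=v$. On these coordinates $f_{k+1}\ge e^{-\theta M}f_k$, where $M$ is $L$ with the rows and columns of $X_k$ deleted. Along a positive solution of $\dot x=-Mx$,

$$
\frac d{dt}\sum_v\log x_v\ge\sum_{uv}\Big(\frac{x_u}{x_v}+\frac{x_v}{x_u}-2\Big)-\Delta|X_k|\ge-\Delta|X_k| ,
$$

where $uv$ ranges over the edges of $\mathcal G-X_k$. Hence $\Phi_n\ge-Cn$, and some entry of $f_n$ is at least $e^{-Cn/N}$. ∎

## VI. Conclusions And Future Works

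We have studied the best asymptotic rate at which a changing leader can spread a constant reference over a fixed connected graph. For $k_uT\le N^{-3}$, its order on every graph with a junction is given by the harmonic sum of the distances to the junctions. For fixed $k_uT\le1$, we have found its order on lines, on rings, on rings with a link between opposite agents, and on long uniform subdivisions of a fixed graph. In all these cases handover between neighbors is optimal up to a constant factor.

The results concern the estimation error only. It is one component of the full error vector of [1], so our upper bounds also limit the rate of that vector, but our lower bounds do not cover the formation error. Our schedules are computed from the whole graph, and we make no claim that the one-step rule of [1] attains these rates. The threshold $m_0$ in Proposition 4 is very large, so Corollary 2 describes an order of growth and not the behavior of small groups.

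It remains open to find the order of the best rate at fixed period on an arbitrary graph, and to determine whether a decentralized rule can match Algorithm 1.
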